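# On the Convergence of the Simplex Method for Quasipolyhedral Convex Functions

Claude

*Autonomous unpublished manuscript*

Near each point of its domain, a proper quasipolyhedral function coincides with a polyhedral one, which is described by its subdifferential. We ask whether this information is enough to guide the simplex method, and we consider pivot rules which use only the subdifferential at the current vertex. In dimension $n\ge2$, no deterministic rule of this kind works for all quasipolyhedral functions, and neither does any randomized one which is invariant under linear changes of variables. Nevertheless, there is a rule which always works: select a facet of the subdifferential with probability proportional to the solid angle under which it is seen from the origin. Starting from any vertex, and without compactness or nondegeneracy assumptions, it almost surely solves the problem in finitely many pivots or converges to the optimal value. It almost surely stops if the minimum is attained. Finally, every convergent rule of this kind which is invariant under orthogonal maps and positive scalings agrees with this one in the limit, when a bounded subdifferential shrinks homothetically to a non-zero point.

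*Keywords:* Quasipolyhedral convex functions, semi-infinite programming, simplex method, pivot rules, subdifferential

## 1. Introduction

Let $T$ be an infinite index set, and take the problem

$$(\mathrm P)\qquad \min g(x)\quad\text{s.t.}\quad h(x):=\sup\{\langle a_t,x\rangle-b_t,\ t\in T\}\le0 .$$

A convex set is *quasipolyhedral* when it meets every polytope in a (possibly empty) polytope, and a convex function is quasipolyhedral when its epigraph is. These sets go back to Klee [9], and they are the solution sets of the locally polyhedral systems of [1]. Fajardo [7] studied quasipolyhedral functions in order to prepare an algorithm for (P) based on the local structure of $h$, like the one given by Osborne [12] for finite $T$. If $h$ and $g$ are quasipolyhedral (for instance, $g$ may be linear), then (P) amounts to minimizing the quasipolyhedral function $f:=g+\delta_{\{h\le0\}}$.

Anderson, Goberna and López [2] extended the simplex method to quasipolyhedral sets. A purification phase provides an extreme point, and pivoting then produces a possibly infinite path of edges. If the sublevel sets are bounded, the path is finite, however the edges are selected. Otherwise, as happens in the factorization problem of [6], one must exclude that the path goes to infinity while the objective stays away from its infimum. The recent convergence theorem of Smith and Ryan [14] for the steepest edge rule assumes a compact feasible set, so it does not cover this situation.

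In this paper we study the pivot rules which use only the local polyhedral structure of $f$, that is, the subdifferential at the current vertex. We call such a rule *convergent* if it almost surely finds the optimal value, possibly in the limit, for every proper quasipolyhedral function on $\mathbb R^n$ and every initial vertex. For this class of rules we prove the following.

- A randomized rule, the *solid angle rule*, is convergent. It stops almost surely whenever the minimum is attained (Theorem 3.4).
- If $n\ge2$, no deterministic rule is convergent (Theorem 4.3), and no rule which is invariant under all invertible linear maps is convergent (Theorem 5.3).
- If $n\ge2$, all convergent rules which are invariant under orthogonal maps and positive scalings have the same explicit limit on the polytopes $u+\varepsilon P$, $u\ne0_n$, as $\varepsilon\downarrow0$ (Theorem 5.2).

No continuity of the rule is assumed. We do not estimate the number of pivots.

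The closest earlier idea is the parametric, or shadow vertex, rule of Gass and Saaty [8], whose analysis through random segments in the normal fan can be found in [5]. That rule remembers an auxiliary direction, which makes its convergence easy (Remark 3.5). The solid angle rule draws a new direction at every vertex. Its analysis uses the standard correspondence between random paths and flows (see [10]) and Minty's parametrization of a monotone operator [11]. Rules without memory on polytopes are studied in [3], where they may also use the adjacent vertices. A separation between deterministic and randomized memoryless algorithms is known for routing in finite convex subdivisions [4]. The obstruction there is cycling, which cannot occur here.

Section 2 contains the definitions, and Section 3 is devoted to the solid angle rule. In Section 4 we construct quasipolyhedral functions with prescribed subdifferentials and apply them to deterministic rules. Section 5 deals with invariant rules.

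We follow the notation of [13], except that $\operatorname{rint}$ denotes the relative interior. In particular, $0^+X$ is the recession cone of $X$, $C^\circ$ is the polar of a cone $C$, and $\delta_X$, $\delta_X^*$ are the indicator and support functions. The closed Euclidean unit ball is $\mathbb B$, the centroid of a convex body $K$ is $\operatorname{cent}K$, and $t^+:=\max\{t,0\}$. The *solid angle* $\omega(X)$ is the probability that a uniformly distributed half-line from the origin meets $X\setminus\{0_n\}$.

## 2. Pivot rules for quasipolyhedral functions

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and quasipolyhedral. The *vertices* and the *edges* of $f$ are the projections onto $\mathbb R^n$ of the extreme points and of the non-vertical one-dimensional faces of $\operatorname{epi}f$. We assume that $f$ has a vertex, i.e., that $\operatorname{epi}f$ contains no line. Then every edge is a segment or a half-line, and its endpoints are vertices.

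**Lemma 2.1.** (i) *Only finitely many vertices and edges meet a set $\{x\in R\mathbb B\mid f(x)\le t\}$.*

(ii) *If $x$ is a vertex, then $\partial f(x)$ is an $n$-dimensional polyhedron, and its facets correspond bijectively to the edges containing $x$. The facet $\Phi(E)$ associated with $E$ is the subdifferential of $f$ on $\operatorname{rint}E$. If $e$ is its outer unit normal and $u\in\operatorname{rint}\Phi(E)$, then $E$ leaves $x$ in the direction $e$, the slope of $f$ along it is $\langle u,e\rangle$, and*

$$E=\{y\mid u\in\partial f(y)\}.\tag{1}$$

*Proof.* Statement (i) follows by intersecting $\operatorname{epi}f$ with a large cube. Near $(x,f(x))$ the epigraph is a translate of a polyhedral cone, so $f(y)=f(x)+\delta^*_{\partial f(x)}(y-x)$ for $y$ near $x$. Hence, near $x$, statement (ii) is the usual duality between a polyhedron and its normal fan. It holds globally because the right-hand side of (1) is the projection of a face of $\operatorname{epi}f$, and the normal cone is constant on the relative interior of a face. □

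Let $P$ be an $n$-dimensional polyhedron with $0_n\notin P$. A facet $\Phi$ with outer normal $e$ is *visible* if $\langle u,e\rangle<0$ on $\Phi$. Thus the visible facets of $\partial f(x)$ correspond to the edges along which $f$ decreases from $x$.

**Definition 2.2.** A *pivot rule* $\rho$ assigns to each such $P$ a probability distribution $\rho(P,\cdot)$ on its facets, concentrated on the visible ones. It is *deterministic* if it takes only the values $0$ and $1$.

At a vertex $x^k$, the *simplex method* stops if $0_n\in\partial f(x^k)$, since $x^k$ is then optimal. Otherwise it selects an edge according to $\rho(\partial f(x^k),\cdot)$. If this edge is a half-line, it stops, since $\inf f=-\infty$. If it is a segment, $x^{k+1}$ is its other endpoint.

**Definition 2.3.** A pivot rule is *convergent* if, for every $f$ and every initial vertex $x^0$, with probability one either the method stops or $f(x^k)\to\inf f$.

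Definition 2.2 includes the steepest edge rule for any norm and the uniformly random edge rule. It excludes rules which use constraint indices, positions of vertices, lengths of edges or previous iterations.

## 3. Convergence of the solid angle rule

The *solid angle rule* is defined, for visible facets, by

$$\rho_*(P,\Phi):=\omega(\Phi)/\omega(P).$$

To apply it, one may draw random half-lines from the origin until one of them hits $P$, and select the facet which it hits first. We write $\omega(x):=\omega(\partial f(x))$ and $\omega(E):=\omega(\Phi(E))$. If $f$ is constant on $E$, then $\omega(E)=0$, and such edges will be ignored.

**Lemma 3.1.** *If the method starts at a non-optimal vertex $x^0$ and uses $\rho_*$, the probability that it ever selects the edge $E$ is at most $\omega(E)/\omega(x^0)$.*

*Proof.* Let $x$ be a non-optimal vertex. Almost every half-line from the origin which meets $\partial f(x)$ enters it through one facet and leaves it through at most one facet. Hence the numbers $\omega(E')$, for the edges $E'$ descending to $x$, add up to at most $\omega(x)$.

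We prove the bound for the first $k$ iterations by induction on $k$, the case $k=0$ being trivial. If it holds for $k$, a non-optimal vertex $x\neq x^0$ is among $x^0,\dots,x^k$ with probability at most $\omega(x)/\omega(x^0)$. This is also true for $x=x^0$. No vertex is visited twice, and an edge $E$ descending from $x$ is selected there with probability $\omega(E)/\omega(x)$. This gives the bound for $k+1$. □

For $t\in\mathbb R$, let $\mathcal E_t$ be the family of edges $E$ such that $\inf_Ef\le t<\sup_Ef$.

**Lemma 3.2.** *The cones generated by the sets $\operatorname{rint}\Phi(E)$, $E\in\mathcal E_t$, meet pairwise only at the origin.*

*Proof.* Suppose that $u\in\operatorname{rint}\Phi(E)$ and $\lambda u\in\operatorname{rint}\Phi(E')$, with $E\ne E'$ and $0<\lambda\le1$. By (1), $\lambda<1$. For $y\in E$ and $y'\in E'$ we have

$$f(y)-f(y')\ge\lambda\langle u,y-y'\rangle\ge\lambda\,(f(y)-f(y')).$$

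Hence $\inf_Ef\ge\sup_{E'}f$, and the two edges cannot both belong to $\mathcal E_t$. □

These lemmas control the method at any fixed value of $f$. The next estimate prevents it from escaping to infinity at a random value.

**Lemma 3.3.** *Let $f(0_n)<a<b$, and let $l_R(E)$ be the length of $E_R:=\{y\in E\cap R\mathbb B\mid a\le f(y)\le b\}$. Then*

$$\lim_{R\to\infty}\frac1R\sum_E\omega(E)\,l_R(E)=0 .$$

*Proof.* Let $S:=\{f\le b\}$, $C:=0^+S$ and $\eta(R):=1+\max\{\operatorname{dist}(y,C)\mid y\in S\cap R\mathbb B\}$. If $y^j\in S\cap R_j\mathbb B$ and $R_j\to\infty$, all the cluster points of $y^j/R_j$ lie in $C$. Hence $\eta(R)/R\to0$.

Denote by $d(E)>0$ the absolute value of the slope of $f$ on $E$. By Lemma 2.1, it is the distance from the origin to $\operatorname{aff}\Phi(E)$. The interval $f(E_R)$ has length $l_R(E)d(E)$, so Lemma 3.2 gives

$$\sum_E\omega(E)\,l_R(E)\,d(E)\le\int_a^b\sum_{E\in\mathcal E_t}\omega(E)\,dt\le b-a.\tag{2}$$

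Let $y\in E_R$ and $u\in\Phi(E)$. Since $f$ is bounded above on $y+C$, we have $u\in C^\circ$. Therefore

$$a-f(0_n)\le\langle u,y\rangle\le\|u\|\,\eta(R).$$

Consequently, if $E_R\ne\emptyset$, then $s\Phi(E)$ misses $R\mathbb B$ for $s>\bar s:=R\eta(R)/(a-f(0_n))$.

For fixed $s>0$, the sets $E_R+\big((s\operatorname{rint}\Phi(E))\cap R\mathbb B\big)$ lie in $2R\mathbb B$, and they are pairwise disjoint. Indeed, $y+su=y'+su'$ and the monotonicity of $\partial f$ give $-s\|u-u'\|^2=\langle u-u',y-y'\rangle\ge0$. So $u=u'$, and the edges coincide by (1). As $E$ is orthogonal to $\Phi(E)$, we get

$$\sum_El_R(E)\operatorname{vol}_{n-1}\big(s\Phi(E)\cap R\mathbb B\big)\le2^n\operatorname{vol}_n(R\mathbb B).$$

The integral of $\operatorname{vol}_{n-1}(s\Phi(E)\cap R\mathbb B)$ over $s>0$ equals $\omega(E)\operatorname{vol}_n(R\mathbb B)/d(E)$. Integrating over $]0,\bar s]$, we obtain

$$\sum_E\omega(E)\,l_R(E)/d(E)\le2^n\bar s.\tag{3}$$

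By (2), (3) and the Cauchy–Schwarz inequality, $\sum_E\omega(E)l_R(E)=O\big(\sqrt{R\eta(R)}\big)=o(R)$. □

**Theorem 3.4.** *Let $f$ be a proper quasipolyhedral function and let $x^0$ be any vertex of $f$. With probability one, the simplex method with the solid angle rule either stops or satisfies $f(x^k)\to\inf f$. If $f$ attains its minimum, then with probability one it stops at a minimizer.*

*Proof.* We may assume that $x^0$ is not optimal. Let $b:=f(x^0)$, take $\bar x$ with $f(\bar x)<b$, and translate so that $\bar x=0_n$. Let $D_t$ be the event that the method never stops and $f(x^k)>t$ for all $k$. It is enough to prove that $\mathbb P(D_{f(0_n)})=0$, since $\bar x$ can be a minimizer or can run through a minimizing sequence.

First let $f(0_n)<a<b$. On $D_a$ the sequence $(x^k)$ is unbounded, by Lemma 2.1(i). So the numbers $l_R(E)$ of the selected edges add up to at least $R-\|x^0\|$. By Lemma 3.1,

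$$(R-\|x^0\|)\,\mathbb P(D_a)\le\frac1{\omega(x^0)}\sum_E\omega(E)\,l_R(E),$$

and Lemma 3.3 yields $\mathbb P(D_a)=0$.

Let $S$ and $C$ be as in the proof of Lemma 3.3. As $\operatorname{epi}f$ contains no line, neither does $C$, and $\operatorname{int}C^\circ\ne\emptyset$. Given $\varepsilon>0$, take a compact set of unit vectors $W\subset\operatorname{int}C^\circ$ with $\omega(C^\circ)-\omega(W)<\varepsilon$. The set

$$S_W:=\{y\in S\mid\langle w,y\rangle\ge0\text{ for some }w\in W\}$$

is bounded. Otherwise, a limit would give $c\in C\setminus\{0_n\}$ and $w\in W$ with $\langle w,c\rangle\ge0$. Hence $S_W$ contains finitely many vertices, and we can choose $a\in\,]f(0_n),b[$ such that none of them has its value in $]f(0_n),a]$.

On $D_{f(0_n)}\setminus D_a$, the method selects an edge $E\in\mathcal E_a$ whose lower endpoint $y$ satisfies $f(0_n)<f(y)\le a$. Then $y\notin S_W$. Every $u\in\Phi(E)$ belongs to $C^\circ$ and satisfies $\langle u,y\rangle\ge f(y)-f(0_n)>0$, so $u/\|u\|\notin W$. By Lemma 3.2, the solid angles of all such edges add up to less than $\varepsilon$. Lemma 3.1 gives $\mathbb P(D_{f(0_n)})\le\varepsilon/\omega(x^0)$, and $\varepsilon$ is arbitrary. □

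**Remark 3.5.** With memory, the problem is much simpler. The parametric rule fixes a generic unit vector $w$ in the interior of $\operatorname{cone}\partial f(x^0)$, and always selects the visible facet met by $\mathbb R_+w$. Its iterates with $f(x^k)\ge f(0_n)$ stay in the bounded set $S_{\{w\}}$, so there are finitely many of them.

## 4. Deterministic rules

From now on, $n\ge2$ and $m:=n-1$. We identify

$$(\theta,s)\in\mathbb R^m\times\,]0,+\infty[\qquad\text{with}\qquad u=(\theta,1)/s\in\mathbb R^n .$$

This projective transformation preserves polytopes and their faces. Half-lines from the origin become vertical, and visible facets become *upper* facets. We write $\pi(\theta,s):=\theta$, and we regard the simplex method as a walk from one subdifferential to the next through an upper facet.

The *cells* of a finite-valued polyhedral function are the maximal full-dimensional sets on which it is affine, and its *pieces* are the corresponding affine functions. The following lemma arranges a sequence of such subdivisions in layers. Its data are:

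- a box $\Theta=J\times[-1,1]^{m-1}$, where $J=[p,p+1]$ or $J=[p-1,p]$;
- non-degenerate compact intervals $T_j\subset\,]1,2[$, $j\ge1$, with gaps $\gamma_j:=\min T_{j+1}-\max T_j>0$;
- numbers $r_1\ge r_2\ge\dots>0$, which define $\Theta_j:=\{\theta\in\Theta\mid|\theta_1-p|\le r_j\}$;
- finite-valued polyhedral functions $\psi_j$ of $(\theta,s)$.

**Lemma 4.1.** *Suppose that $\sup_j\gamma_j/r_j=+\infty$. Then there exist a finite-valued quasipolyhedral function $f$ with $\min f=-3$ and, for each $j$, finitely many polytopes in $\Theta\times[1,2]$, called the tiles of level $j$, with the following properties. Each tile is the subdifferential of $f$ at a vertex where $f\ge-2$, and:*

(i) *The tiles of level $j$ are contained in distinct cells of $\psi_j$, and they cover $\Theta_j\times T_j$.*

(ii) *If $\Phi$ is an upper facet of a tile of level $j$ and $\pi\Phi\subset\Theta_j$, then $\Phi$ leads to a tile of level $j$ or $j+1$. In the second case, $\max T_j<s<\min T_{j+1}$ on $\Phi$.*

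(iii) *Within $\Theta_j\times\mathbb R$, the tiles of level $j$ do not depend on the functions $\psi_i$, $i\ge j+2$.*

*Proof.* After a linear change of the variables $u$ and $x$, we may assume that $p=0$ and $J=[0,1]$. Rescale each $\psi_j$ so that it is $1$-Lipschitz and $|\psi_j|\le1$ on $\Theta\times[1,2]$. The numbers $\mu_j:=\gamma_j/(3r_j)$ are unbounded. Hence we can choose $\alpha_j,\kappa_j>0$, independently of the functions $\psi_i$, such that

$$\sum_j\alpha_j\le1,\qquad\sum_j\alpha_j\mu_j=+\infty,\qquad\kappa_j+\kappa_{j+1}<\alpha_j\gamma_j/3 .$$

Let $\sigma:=\sup\bigcup_jT_j$ and $\Omega:=\Theta\times[1,\sigma]$. On $\Omega$ define

$$\varphi_j(\theta,s):=\sum_{i<j}\alpha_i\Big(s-\max T_i-\frac{\gamma_i}3-\mu_i\theta_1\Big)+\kappa_j\psi_j(\theta,s),\qquad\varphi:=\sup_j\varphi_j .$$

Every piece of $\varphi_{j+1}$ has a larger slope in $s$ than every piece of $\varphi_j$. Moreover,

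$$\begin{aligned}\varphi_{j+1}&<\varphi_j&&\text{if }s\le\max T_j,\\ \varphi_{j+1}&>\varphi_j&&\text{if }s\ge\min T_{j+1}\text{ and }\theta\in\Theta_j.\end{aligned}\tag{4}$$

For $\tau>0$, we have $\varphi_j\to-\infty$ uniformly on $\Omega\cap\{\theta_1\ge\tau/2\}$. Together with (4), this shows that $\varphi$ is the maximum of finitely many $\varphi_j$ on the polytope $\Omega_\tau:=\Omega\cap\{\theta_1+\sigma-s\ge\tau\}$. On the remaining face $Z:=\Omega\cap\{\theta_1=0,\ s=\sigma\}$, the sequence $(\varphi_j)$ increases strictly to a constant.

The tiles of level $j$ are defined as the $n$-dimensional sets $\Omega\cap\{\varphi=\ell\}$, where $\ell$ is a piece of $\varphi_j$. They are compact, convex and disjoint from $Z$, so they are polytopes. By (4), $\varphi=\varphi_j$ on $\Theta_j\times T_j$, which gives (i).

If $\theta\in\Theta_j$ and $\varphi_j\ge\varphi_{j+1}$ at $(\theta,s)$, then (4) gives $s<\min T_{j+1}$ and $\varphi_{j+1}>\varphi_{j+2}>\cdots$ at this point. This proves (iii). It also shows that the facet $\Phi$ in (ii) is not in the top of $\Omega$, and that the tile above it has level at most $j+1$. The slope of $\varphi$ in $s$ increases across $\Phi$, so this level is at least $j$. If it is $j+1$, then $\varphi_j=\varphi_{j+1}$ on $\Phi$, and (4) completes the proof of (ii).

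Now define the finite-valued convex function

$$f_0(x):=\max_{(\theta,s)\in\Omega}\frac{\langle(\theta,1),x\rangle-\varphi(\theta,s)}s,$$

and let $f_1\le f_0$ be the same maximum taken over $Z$. The function $f_1$ is polyhedral. If $f_0(x)>f_1(x)$, then by upper semicontinuity we may replace $\Omega$ by some $\Omega_\tau$ in a neighborhood of $x$. The quotient is linear-fractional on each of the finitely many cells of $\varphi$ in $\Omega_\tau$, so it suffices to maximize over their vertices. Thus $f_0$ is polyhedral near $x$, and $\partial f_0(x)$ is the convex hull of the maximizers.

Given a tile of level $j$, write its piece as $\ell(\theta,s)=\langle(\theta,1),x\rangle-vs$. For this $x$ the quotient equals $v+(\ell-\varphi)/s$. Hence $f_0(x)=v>f_1(x)$, and $\partial f_0(x)$ is the tile. Furthermore, $v\ge-2$ and $x_1\le1-\sum_{i<j}\alpha_i\mu_i$.

It remains to remove the points where $f_0$ may fail to be locally polyhedral. For each integer $i\ge1$, only finitely many tiles have $x_1+i>0$. So there is $\eta_i\in\,]0,i^{-2}]$ such that $f_1(x)+\eta_i(x_1+i)<f_0(x)$ at the points $x$ of all the tiles. The function $\chi(x):=\sup_i\eta_i(x_1+i)$ is positive, and its terms tend to $0$ locally uniformly. Hence it is locally a finite maximum. Put

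$$f:=\max\{f_0,\ f_1+\chi,\ -3\}.$$

Near a point where $f_0=f_1$, the term $f_0$ is inactive. Therefore $f$ is locally polyhedral everywhere, and it is quasipolyhedral by compactness. It agrees with $f_0$ near the point of each tile. Finally, $f(0,\dots,0,x_n)=-3$ when $-x_n$ is large. □

Next we describe what will be placed in the layers. Let $P$ be an $n$-dimensional polytope. Write $\pi P=\{\lambda_i\le0\text{ for all }i\}$ with finitely many affine functions $\lambda_i$, and $P=\{\theta\in\pi P,\ h_-(\theta)\le s\le h_+(\theta)\}$ with $h_-$ and $-h_+$ finite-valued and polyhedral. The function

$$\psi_P:=(h_--s)^++(s-h_+)^++\sum_i\lambda_i^+$$

has among its cells $P$, the vertical columns under its lower facets and the columns over its upper facets.

More generally, a *module with entrance* $P$ is a subdivision of $\pi P\times\mathbb R$, induced by a finite-valued polyhedral function, whose cells are $P$, the columns under its lower facets, and some cells above $P$. The unbounded cells above $P$ are the *exits*. A *run* of the module starts at $P$ and moves through the upper facets selected by $\rho$ until it reaches an exit.

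**Lemma 4.2.** *In Lemma 4.1, suppose that the bounded cells of a module lie in $\Theta_j\times T_j$, and that each of its cells agrees with a cell of $\psi_j$ within $\Theta\times[1,2]$. Then its entrance $P$ is a tile. From $P$, the method performs a run of the module and then passes to level $j+1$ through a facet contained in the exit.*

*If the method passes from level $j-1$ to level $j$ through a facet $\Phi$ such that $\pi\Phi\subset\Theta_{j-1}$ and $\pi\Phi$ meets $\operatorname{int}\pi P$, then its next pivot leads to $P$.*

*Proof.* The bounded cells are tiles by (i). By (ii), the method cannot leave level $j$ through a facet where $s\le\max T_j$, so it performs a run. An exit has no upper facets, so the pivot from the tile contained in it must change the level.

The facet $\Phi$ lies below $T_j$, by (ii). Hence it leads to a tile contained in a column under $P$. The next pivot stays at level $j$, and the only upper facet of this column belongs to $P$. □

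**Theorem 4.3.** *Let $n\ge2$ and let $\rho$ be a deterministic pivot rule in the sense of Definition 2.2. There exist a finite-valued quasipolyhedral function $f$ on $\mathbb R^n$, which attains its minimum, and a vertex from which the method never stops and satisfies $f(x^k)\ge\min f+1$ for all $k$.*

*Proof.* For $a<q<b$ and $T=[\tau,\tau']\subset\,]1,2[$, take the triangle with vertices $(a,\tau)$, $(b,\tau)$, $(q,\tau')$ in the $(\theta_1,s)$-plane. Let $P(a,q,b;T)$ be its product with $[-1,1]^{m-1}$. This prism has two upper facets. We call $[a,b]$ its *base*, and its *outcome* is $[a,q]$ or $[q,b]$, according to the facet selected by $\rho$. A *chain* is a sequence of such prisms whose intervals $T$ are disjoint and increasing, and in which each outcome is contained in the next base.

It suffices to find a number $p$ and an infinite chain $(P_j)$ such that

($*$) all the bases lie in $[p,p+1]$ or all lie in $[p-1,p]$, and $\sup_j\gamma_j/r_j=+\infty$,

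where $r_j$ is the supremum of the distances from $p$ to the points of the bases of $P_i$, $i\ge j$. Indeed, we can then apply Lemma 4.1 with $\psi_j=\psi_{P_j}$. By Lemma 4.2, the method started at $P_1$ visits every $P_j$.

Let $I_k:=\,]2-2\cdot4^{-k},\,2-4^{-k}[$ for $k\ge1$. The gap between $I_k$ and $I_{k+1}$ is $4^{-k}/2$. For $p\in\mathbb R$ and $a\in[p-8^{-k},p[$, consider the non-empty finite chains whose first base is $[a,p]$, whose bases are contained in $[a,p]$, and whose intervals $T$ lie in $I_k$. Let $q(a,p,k)\le p$ be the supremum of the left endpoints of their last outcomes.

*Case 1: one of these suprema is attained.* Take a chain attaining it, with last outcome $[q,b_1]$. Choose disjoint increasing intervals $T_1,T_2,\dots$ in the remaining part of $I_k$. Choose $b_1>b_2>\dots>q$ with $b_j-q\le\gamma_j/j$ for $j\ge2$. By induction and the maximality of $q$, the prisms $P_j:=P(q,b_{j+1},b_j;T_j)$ continue the chain and have outcomes $[q,b_{j+1}]$. The chain $(P_j)$ satisfies ($*$) at the point $q$.

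*Case 2: there are $p$ and $k_0$ such that $q(a,p,k)=p$ for all $k\ge k_0$ and all $a\in[p-8^{-k},p[$.* From a base $[a,p]$ with $p-a\le8^{-k}$, a finite chain in $I_k$ reaches an outcome whose left endpoint $a'$ satisfies $p-a'\le8^{-k-1}$. Continue in $I_{k+1}$ from the base $[a',p]$, and so on. For the last prism in $I_k$ we have $\gamma_j/r_j\ge2^{k-1}$, so ($*$) holds.

*Case 3: neither of the above holds.* For every $p$ there are arbitrarily large $k$, and some $a$, such that $q:=q(a,p,k)<p$. This supremum is not attained. So there are chains in its definition whose last outcome has a left endpoint $a'<q$ arbitrarily close to $q$. Such a chain can be continued by $P(a',q,p;T)$ for a suitable $T\subset I_k$. The outcome of this prism must be $[a',q]$, since otherwise the supremum would be attained.

Start from $p_1:=0$ and use this repeatedly, taking as $p_{j+1}$ the point $q$ obtained from $p_j$. We get $k_1<k_2<\cdots$ with $0<p_j-p_{j+1}\le8^{-k_j}$. Once the whole sequence $(p_j)$ is fixed, choose $a_j\in\,]p_{j+2},p_{j+1}[$ and $T_j\subset I_{k_j}$ such that $P_j:=P(a_j,p_{j+1},p_j;T_j)$ has outcome $[a_j,p_{j+1}]$. This outcome is contained in the next base $[a_{j+1},p_{j+1}]$. For $p:=\lim p_j$ we have $r_j\le2\cdot8^{-k_j}$ and $\gamma_j\ge4^{-k_j}/2$, so ($*$) holds. □

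## 5. Invariant rules

We say that $\rho$ is *invariant* under an invertible linear map $L$ if $\rho(LP,L\Phi)=\rho(P,\Phi)$ for all $P$ and $\Phi$. It is *Euclidean* if it is invariant under all positive multiples of orthogonal maps. Such a rule depends neither on the orthonormal coordinates nor on the unit in which $f$ is measured. The solid angle rule is Euclidean.

We first show that a convergent Euclidean rule has no drift across small modules.

**Lemma 5.1.** *Let $\rho$ be a convergent Euclidean rule, and let $\varepsilon_k\downarrow0$. Consider modules $\mathcal M_k$ with entrances $P_k$ such that:*

(a) *the bounded cells of $\mathcal M_k$ lie in $\{\|\theta\|\le\varepsilon_k,\ |s-1|\le\varepsilon_k\}$;*

(b) *$\pi P_k/\varepsilon_k$ converges, in the Hausdorff metric, to an $m$-dimensional convex body $K$;*

(c) *the largest diameter of the projection of an exit of $\mathcal M_k$ is $o(\varepsilon_k)$.*

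*Let $\varepsilon_kY_k$ be the centroid of the projection of the exit reached by a run of $\mathcal M_k$. Then $\mathbb EY_k\to\operatorname{cent}K$.*

*Proof.* Suppose the contrary. After passing to a subsequence and applying an orthogonal map to $\theta$, we have $\mathbb EY_k-\operatorname{cent}K\to(-\beta,0,\dots,0)$ with $\beta>0$. We shall use copies of the modules to push the method towards the side $\theta_1=0$ of $\Theta:=[0,1]\times[-1,1]^{m-1}$. The constant $\zeta\in\,]0,1/3]$ will be fixed in Step 3. We write $\varepsilon=\varepsilon_k$, with $k$ large.

*Step 1: copies.* For $z$ near $0_m$, take an orthogonal map $U_z$, smooth in $z$ and with $U_0=I$, which sends $(0_m,1)$ to a positive multiple of $(z,1)$. Given $t\in[1,2]$, a positive multiple of $U_z$ sends the point $(\theta,s)=(0_m,1)$ to $(z,t)$. It transforms $\mathcal M_k$ into a module, because the pieces of a polyhedral function can be regarded as linear forms in $(\theta,1,s)$. By invariance, it also transforms runs into runs with the same probabilities. We call this module the *copy at* $(z,t)$.

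By smoothness, there is $r\in\,]0,1/3]$ with the following property for $\|z\|\le r$ and $\varepsilon\le r$. The transformation sends each $\theta\in\varepsilon\mathbb B$ to within $\zeta\varepsilon$ of $z+\theta$, and the bounded cells of the copy satisfy $|s-t|\le4\varepsilon$.

*Step 2: a layer of copies.* Given a shift $\xi\in\mathbb R^m$ and a height $t$, place a copy at $(z,t)$ for each $z\in\xi+8\varepsilon\mathbb Z^m$ with $\|z\|\le r$ and $z_1\ge2\varepsilon$. Let $\psi^z$ be a function inducing it, and let $\Pi_z$ be the projection of its entrance.

If $\theta\notin\Pi_z$ and $\theta'\ne\theta$, one of these two points is outside the convex hull of $\Pi_z$ and the other point. So they are strictly separated by a hyperplane which misses $\Pi_z$. By compactness, there is a finite sum $W_z(\theta)$ of positive parts of affine functions which vanishes exactly on $\Pi_z$, and such that each of its cells in $\Theta$ has diameter at most $\zeta\varepsilon$ or lies within $\zeta\varepsilon$ of $\Pi_z$.

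Among the functions $a_z(\theta):=\langle z,\theta\rangle-\|z\|^2/2$, the one with index $z$ is strictly the largest on $z+3\varepsilon\mathbb B$. For a small $\tau>0$, put

$$W:=\max_z\,(a_z+\tau W_z),\qquad\psi:=W+\max_z\,(a_z+\tau\psi^z).\tag{5}$$

Within $\Theta\times[1,2]$, every cell of every copy is a cell of $\psi$, and every cell of $\psi$ lies over a cell of $W$. Each cell of $W$ in $\Theta$ is some $\Pi_z$, or has diameter at most $\zeta\varepsilon$, or lies within $\zeta\varepsilon$ of some $\operatorname{bd}\Pi_z$.

*Step 3: one round.* A *round* consists of two consecutive levels in Lemma 4.1. The first has a fixed function of $\theta$ alone, whose cells cut $\Theta$ into boxes of diameter at most $\zeta\varepsilon$. The second has the function (5), and its interval is $T_j=[t-4\varepsilon,t+4\varepsilon]$. The shift $\xi$ is uniformly distributed on a finite regular grid of mesh at most $\zeta\varepsilon$ in $[0,8\varepsilon[^m$. Different rounds have independent shifts.

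Let $X$ be the centroid of the projection of the facet through which the method enters the round, and let $X'$ be the corresponding point for the next round. Suppose that $X_1+5\varepsilon<r_j$ at both levels, and that the same held in the previous rounds. By Lemma 4.1(iii), $\xi$ is independent of the history up to the entry into the round. At the second level, the method stays over one cell of $W$, and this cell meets the box containing $X$. Hence the whole round takes place over $X+5\varepsilon\mathbb B$, so Lemma 4.1(ii) applies throughout, and

$$\|X'-X\|\le5\varepsilon.\tag{6}$$

Assume also that $\|X\|\le r/2$ and $X_1\ge8\varepsilon$. The point $z\in\xi+8\varepsilon\mathbb Z^m$ for which $y:=(X-z)/\varepsilon\in[-4,4[^m$ carries a copy, and $y$ is uniformly distributed on a grid in this cube. For large $k$, the Hausdorff distance between $(\Pi_z-z)/\varepsilon$ and $K$ is at most $2\zeta$. Discard the event that $y$ is within $5\zeta$ of $\operatorname{bd}K$, which has probability $O(\zeta)$. Two possibilities remain.

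- If $y\notin K$, the cell of $W$ used by the method is small, and $\|X'-X\|\le2\zeta\varepsilon$.
- If $y\in K$, the method runs through the copy, by Lemma 4.2. Then $X'=z+\varepsilon Y+O(\zeta\varepsilon)$, where the conditional law of $Y$ is that of $Y_k$.

Consequently, with constants depending only on $K$ and $m$,

$$\mathbb E[X'-X\mid\text{history}]=\varepsilon\Big(8^{-m}\int_K(\mathbb EY_k-y)\,dy+O(\zeta)\Big).$$

We now fix $\zeta$, and with it $r$, so that for some $c\in\,]0,1]$ and all large $k$,

$$\mathbb E[X_1'-X_1\mid\text{history}]\le-c\varepsilon.\tag{7}$$

*Step 4: stages.* Let $\delta_l:=4^{-l}\delta$ for $l\ge1$. Stage $l$ consists of $N:=\lceil\delta_l/(c\varepsilon)\rceil$ rounds with the same module, where $\varepsilon\le\delta_l/104$ depends on $l$. At its levels we take $r_j:=3\delta_l$, and intervals $T_j$ of length $8\varepsilon$ separated by gaps $\varepsilon$. After the stage we leave a gap $2^{-l}\delta$. Then $\sup_j\gamma_j/r_j=+\infty$.

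Start at the tile of level $1$ over a box containing $0_m$, and take as the initial $X$ the center of this box. We have $\varepsilon N\le2\delta_l/c$. So, for small $\delta$, all the intervals fit in $]1,2[$, and (6) keeps $\|X\|\le r/2$ throughout.

Suppose that stage $l$ starts with $X_1\le\delta_l$. Let $y_i$ be the value of $X_1$ after $i$ rounds, stopped if it exceeds $2\delta_l$. Let $(M_i)$ be the martingale part of $(y_i)$, with $M_0=0$. By (6) and Kolmogorov's inequality,

$$\mathbb P\Big(\max_{i\le N}|M_i|>\delta_l/16\Big)\le6400\,\varepsilon^2N/\delta_l^2\le2^{-l-1},$$

provided that $\varepsilon$ is chosen small enough. Outside this event, (7) gives the following bounds. If $y_0,\dots,y_i\ge8\varepsilon$, then $y_i\le\delta_l+\delta_l/16-c\varepsilon i$. Otherwise, counting from the last index at which the sequence was below $8\varepsilon$, we get $y_i\le13\varepsilon+\delta_l/8\le\delta_l/4$. Hence the sequence is never stopped, and $y_N\le\delta_{l+1}$.

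Thus, with probability at least $1/2$, the method passes through all the levels. This probability is an average over the shifts, so the same is true for some fixed choice of them. For the corresponding function $f$, with probability at least $1/2$ the method never stops and $f(x^k)\ge\min f+1$ for all $k$. This contradicts the convergence of $\rho$. □

**Theorem 5.2.** *Let $\rho$ be a convergent Euclidean pivot rule on $\mathbb R^n$, $n\ge2$. Let $u\ne0_n$ and let $P$ be an $n$-dimensional polytope. For each facet $\Phi$ of $P$, with outer unit normal $e_\Phi$, put $w(\Phi):=\operatorname{vol}_{n-1}(\Phi)\,\langle-u,e_\Phi\rangle^+$. Then*

$$\lim_{\varepsilon\downarrow0}\rho(u+\varepsilon P,\,u+\varepsilon\Phi)=\frac{w(\Phi)}{\sum_{\Phi'}w(\Phi')}.\tag{8}$$

*In particular, this limit is the same as for the solid angle rule.*

*Proof.* By invariance, assume that $u=(0_m,1)$. After rescaling $P$, the polytope $P_\varepsilon:=u+\varepsilon P$ lies in $\{\|\theta\|\le\varepsilon,\ |s-1|\le\varepsilon/5\}$ for small $\varepsilon$. The sets $\pi P_\varepsilon/\varepsilon$ and $\pi(u+\varepsilon\Phi)/\varepsilon$ converge to the orthogonal projections $K$ and $K_\Phi$ of $P$ and $\Phi$ onto $\mathbb R^m$.

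We need one operation on modules. Let $\psi$ induce a module whose bounded cells lie strictly below the height $t$, and let $h(\theta)$ be finite-valued and polyhedral. For large $\lambda$, the function $\max\{\psi,\ \lambda(s-t)+h(\theta)\}$ induces a new module. The old bounded cells are unchanged, the old exits are truncated arbitrarily near the height $t$, and the new exits are columns over the cells of $h$. We say that the module has been *covered* by $h$.

Let $h_\varepsilon$ cut $\pi P_\varepsilon$ into cells of diameter at most $\varepsilon^2$. Let $\mathcal M_\varepsilon$ be the module of $\psi_{P_\varepsilon}$, covered by $h_\varepsilon$ at the height $1+2\varepsilon/5$. Define $Y_\varepsilon$ for $\mathcal M_\varepsilon$ as in Lemma 5.1, and let $\nu$ be a weak limit of its laws along a sequence $\varepsilon\downarrow0$. We claim that $\nu$ is the uniform distribution $\nu_K$ on $K$.

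Let $H_1$ and $H_2$ be the open half-spaces bounded by a hyperplane which meets $\operatorname{int}K$. Cover $\mathcal M_\varepsilon$ at the height $1+3\varepsilon/5$ by a function with the two cells $\varepsilon\operatorname{cl}H_i$. Then cover the result by $h_\varepsilon$ at the height $1+4\varepsilon/5$. A run of the module $\mathcal M_\varepsilon'$ so obtained begins with a run of $\mathcal M_\varepsilon$. Its last bounded cell is one of two polytopes $C_1,C_2$, with $\pi C_i=\pi P_\varepsilon\cap\varepsilon\operatorname{cl}H_i$. Let $q_\varepsilon$ be the probability that it is $C_1$.

The upper facets of $C_i$ have projections of diameter at most $\varepsilon^2$, so Lemma 5.1 applies to the modules of $\psi_{C_i}$. Hence the mean exit position from $C_i$, divided by $\varepsilon$, tends to $c_i:=\operatorname{cent}(K\cap\operatorname{cl}H_i)$. Applying Lemma 5.1 to $\mathcal M_\varepsilon'$, we obtain

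$$q_\varepsilon c_1+(1-q_\varepsilon)c_2\to\operatorname{cent}K=\nu_K(H_1)c_1+\nu_K(H_2)c_2 .$$

Since $c_1\ne c_2$, it follows that $q_\varepsilon\to\nu_K(H_1)$.

If $Y_\varepsilon$ is at a distance greater than $\varepsilon$ from $H_2$, the run passes through $C_1$. Therefore $\nu(H_1)\le\nu_K(H_1)$. This inequality is trivial for the open half-spaces whose boundary misses $\operatorname{int}K$, because $\nu$ is supported on $K$. By approximation it holds for closed half-spaces, and by taking complements it is an equality. The Cramér–Wold theorem gives $\nu=\nu_K$.

If the run leaves $P_\varepsilon$ through $u+\varepsilon\Phi$, then $Y_\varepsilon$ is within $o(1)$ of $K_\Phi$. Hence

$$\limsup_{\varepsilon\downarrow0}\rho(P_\varepsilon,u+\varepsilon\Phi)\le\nu_K(K_\Phi).$$

For the facets with $\langle u,e_\Phi\rangle\le0$, the numbers $\nu_K(K_\Phi)$ are the right-hand sides of (8), and they add up to $1$. The other facets are not visible for small $\varepsilon$. This proves (8). The last assertion follows from Theorem 3.4. □

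For a simplex, the barycentric coordinates of the origin are the reduced costs, and their negative parts are proportional to the volumes of the pyramids $\operatorname{conv}(\{0_n\}\cup\Phi)$ over the visible facets. So (8) says that, in the limit, an improving edge must be selected with probability proportional to its reduced cost. This excludes, for instance, the Euclidean steepest edge rule with uniformly random tie-breaking.

One might try to use these volumes as weights for every polytope. The resulting rule satisfies (8), and it does not depend on the scalar product. Our last result shows that no rule with the latter property is convergent, so condition (8) is not sufficient.

**Theorem 5.3.** *For $n\ge2$, no pivot rule which is invariant under all invertible linear maps is convergent.*

*Proof.* Suppose that $\rho$ is such a rule and that it is convergent. By considering the functions $f(x_1,x_2)+|x_3|+\dots+|x_n|$, we see that $P\mapsto\rho(P\times[-1,1]^{n-2},\cdot)$ defines a rule in the plane with the same properties. So we may assume that $n=2$.

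By Theorem 5.2, for each $k\ge1$ there is a triangle with two visible sides, one of which has probability at least $1-2^{-k-1}$. By invariance, there are $\alpha_k,\beta_k>0$ with $\alpha_k+\beta_k<1$ and the following property. For any linearly independent $v,v'$, in the triangle with vertices $v$, $v'$ and $\alpha_kv+\beta_kv'$, the visible side containing $v$ has probability at least $1-2^{-k-1}$.

We define points in the $(\theta,s)$-plane, starting with $B_0:=(1,1)$. Let $a_k:=4^{-k}$ and $A_k:=(a_k,s_k)$. Let $M_k=(b_k,t_k)$ be the point $\alpha_kv+\beta_kv'$, where $v$ and $v'$ are the vectors identified with $A_k$ and $B_{k-1}$. Put $B_k:=(b_k,1)$. The point $M_k$ lies above the open segment $A_kB_{k-1}$, and it tends to $(a_k,0)$ as $s_k\downarrow0$. We choose $s_k>0$ so small that:

- $s_k,t_k<1/3$ and $b_k<2a_k$;
- at $\theta=a_k/2$, the line $A_kB_{k-1}$ has negative height, and the line $A_kB_k$ has height less than $-k8^k$.

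List the triangles $A_kB_{k-1}M_k$, $A_kM_kB_k$, $A_kB_kA_{k+1}$, for $k=1,2,\dots$, as $\Delta_1,\Delta_2,\dots$ Consecutive triangles have a side in common. Let $s=L_i(\theta)$ be the line through the side shared by $\Delta_i$ and $\Delta_{i+1}$.

Apart from the two endpoints of this side, the vertices of $\Delta_1,\dots,\Delta_i$ lie strictly below the line, and those of the later triangles lie strictly above it. To see this, note that the lines $A_kB_{k-1}$, $A_kM_k$, $A_kB_k$ have increasing positive slopes. The points with index greater than $k$ have $\theta<a_k/2$, where these lines have negative height. The points $A_j,M_j$ with $j<k$ have $\theta\ge a_{k-1}$, where the lines have height at least $3/7$. The points $B_j$ with $j<k$ lie at height $1$, at $B_{k-1}$ or to its right.

Put $\ell_j(\theta,s):=\sum_{i<j}2^{-i}(s-L_i(\theta))$. For each vertex $V$ of a triangle, let $\varphi(V):=\max_j\ell_j(V)\ge0$. By the previous paragraph, $\varphi(V)=\ell_j(V)$ exactly when $V$ is a vertex of $\Delta_j$. Moreover, $\varphi(V)\ge\ell_{3k}(V)\ge k$ if the index of $V$ exceeds $k$. Hence

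$$f(x):=\max\Big\{-2,\ \sup_{V=(\theta,s)}\frac{\theta x_1+x_2-\varphi(V)}s\Big\}$$

is locally a finite maximum. It is therefore quasipolyhedral, and $\min f=f(0,-2)=-2$. As in Lemma 4.1, the coefficients of $\ell_j$ give a vertex of $f$ with subdifferential $\Delta_j$ and value $-\sum_{i<j}2^{-i}>-1$.

The triangles $A_kM_kB_k$ and $A_kB_kA_{k+1}$ have only one upper side, which leads to the next triangle. In $A_kB_{k-1}M_k$, the side $A_kM_k$ is selected with probability at least $1-2^{-k-1}$. So, with probability at least $1/2$, the method started at $\Delta_1$ visits every $\Delta_j$. This contradicts the convergence of $\rho$. □
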